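# On the dimension spanned by the simplex directions of a sharp constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a positive $(m\times n)$-matrix without proportional rows. The vectors $b$ for which $(Ax\le b,\ x\ge0)$ has no strongly redundant constraint form an $m$-dimensional cone. Derks found $m$ extreme directions of this cone whose feasible regions are simplices. We ask how few dimensions these directions can span. Let $N(r,\rho)$ be the largest $m$ for which they span at most $r$ dimensions, over all such $A$ with coefficients in $[1,\rho]$ and any number of columns. We determine $N(3,\rho)$ exactly, and we show that $N(4,\rho)\sim4\pi\rho/\sqrt{27}$ as $\rho\to\infty$. For all $r\ge3$ and $\rho>1$ we show that $N(r,\rho)$ equals $\rho^{(r-2)/2}$ up to a factor $2^{O(r)}$, uniformly in $\rho$.

*Keywords:* Linear inequality systems; Strong redundancy; Extreme directions; Rank; Volume product

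## 1. Introduction

A vector $b$ is *sharp* for a matrix $A$ if each constraint $(Ax)_i\le b_i$ of the system $(Ax\le b,\ x\ge0)$ is tight at some feasible point. Derks [4] studied the polyhedral cone $C(A)$ of sharp vectors, with the aim of decomposing a right-hand side into simple ones.

Suppose that $A$ is positive and has no proportional rows. Then $C(A)$ has dimension $m$. The simplex $\{x\ge0:(Ax)_j\le1\}$ is the feasible region of a sharp vector $\beta^j$, which is extreme in $C(A)$. The vectors $\beta^1,\dots,\beta^m$ are the columns of the matrix $Q$ with coefficients
$$q_{ij}=\max_k a_{ik}/a_{jk}.$$
The rank of $Q$ is thus the dimension of the cone of right-hand sides that decompose into these simplex directions.

Derks proved that $Q$ is invertible for $n=2$, and he gave a singular example with five rows. He also remarked, without proof, that $Q$ is invertible for $m\le4$. This remark is incorrect, although none of his theorems depends on it. The matrix
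$$A=\begin{pmatrix}1&2&3&2\\2&1&2&3\\3&2&1&2\\2&3&2&1\end{pmatrix}$$
has rank 3 and satisfies $Q=A$.

We ask how singular $Q$ can be. It turns out that rank 3 occurs for every $m\ge3$, but a low rank forces the coefficients of $A$ apart. For $\rho>1$, let $N(r,\rho)$ be the largest number of rows of a matrix $A$ as above with coefficients in $[1,\rho]$ and $\operatorname{rank}Q\le r$. The number of columns is not restricted. Our main results are the following.

* For $m\ge5$ we have $N(3,\rho)\ge m$ if and only if
$$\rho\ \ge\ \rho_m:=1+2\Big(\cot^2\frac\pi m-1\Big)\sin^2\frac{\lfloor m/2\rfloor\pi}{m}.$$
* $N(4,\rho)/\rho$ tends to $4\pi/\sqrt{27}$ as $\rho\to\infty$.
* $3^{2-r}\le N(r,\rho)/\rho^{(r-2)/2}\le8r^37^r$ for all $r\ge3$ and $\rho>1$.

We know of no earlier work on the rank of $Q$ beyond [4]. The closest results concern the additive triangle inequality, which arises from our problem in the limit $\rho\to1$. Danzer and Grünbaum [3] showed that a subset of $\mathbb R^k$ without obtuse angles has at most $2^k$ points. Gomi [6, Lemma 4.1] extended their argument to indefinite forms, and so to distance matrices of finite metric spaces. Hyperbolic analogues of [3], without a bound on the diameter, were considered in [2]. The sources of our methods are credited where they are used.

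Section 2 describes the matrices $Q$ and settles the case of $\rho$ close to 1. Section 3 treats rank 3. Section 4 gives the order of magnitude in every rank, and Section 5 uses this to treat rank 4. Section 6 shows that the other distinguished vectors of [4] behave differently. Section 7 is a summary.

We write $|X|$ for the volume of a set (the cardinality, for a set of indices), $X^\circ$ for its polar, and $W^*$ for the dual of a cone $W$. The volume of the unit ball of $\mathbb R^k$ is $\omega_k$. Dual spaces always carry dual Lebesgue measures.

## 2. The matrices $Q$

Call a positive square matrix *admissible* if
$$q_{ii}=1,\qquad q_{ik}\le q_{ij}q_{jk},\qquad q_{ij}q_{ji}>1\quad(i\ne j).$$
Call it *$\rho$-admissible* if, in addition, its coefficients lie in $[1,\rho]$. Both properties pass to principal submatrices. Admissibility and rank are preserved by a *rescaling* $q_{ij}\mapsto c_iq_{ij}/c_j$ with all $c_i>0$. This is the effect on $Q$ of multiplying the rows of $A$ by the $c_i$.

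**Lemma 1.** *$N(r,\rho)$ is the largest order of a $\rho$-admissible matrix of rank at most $r$.*

**Proof.** The matrix $Q$ of $A$ is clearly admissible. If $A$ has coefficients in $[1,\rho]$, divide each row by its smallest coefficient. The coefficients remain in $[1,\rho]$ and each row contains a 1, so $1\le q_{ij}\le\rho$. Conversely, an admissible $Q$ has no proportional rows and satisfies $\max_kq_{ik}/q_{jk}=q_{ij}$. Hence it arises from $A=Q$. □

All our lower bounds on $N(r,\rho)$ come from one construction.

**Lemma 2.** *Let $z_1,\dots,z_m$ be distinct points on a sphere in $\mathbb R^{r-1}$. Suppose that for all $i,j,k$ the vectors $\xi=z_i-z_j$ and $\zeta=z_k-z_j$ satisfy*
$$-2\,\xi\cdot\zeta\le|\xi|^2|\zeta|^2.\tag{1}$$
*Then $q_{ij}=1+|z_i-z_j|^2$ defines an admissible matrix of rank at most $r$.*

**Proof.** We have $q_{ij}q_{jk}-q_{ik}=|\xi|^2|\zeta|^2+2\xi\cdot\zeta$. If the sphere has centre 0 and radius $R$, then $q_{ij}=1+2R^2-2z_i\cdot z_j$, which bounds the rank. □

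Condition (1) holds whenever $|\xi||\zeta|\ge2$ or $\xi\cdot\zeta\ge0$. The unit square gives the example of Section 1.

For an admissible $Q$ of rank $r$, let $V$ be its column space, $K$ the cone generated by its columns, and $S=\operatorname{conv}\{0,\beta^1,\dots,\beta^m\}$. As in [4],
$$x_j\le q_{ji}x_i\qquad\text{for all }x\in K\text{ and all }i,j.\tag{2}$$
For fixed $i$, equality holds for all $j$ exactly on the ray of $\beta^i$. The $\beta^i$ therefore span distinct extreme rays of $K$. In particular, $r\le2$ implies $m\le2$.

Define a linear map $T_i$ of $V$ by
$$T_ix=x+x_i\beta^i.$$
Its determinant is 2. These maps take the place of the homotheties in the argument of [3].

**Lemma 3.** *We have $T_iK\cap T_jK=\{0\}$ for $i\ne j$. If all coefficients of $Q$ are at most $\lambda$, then $m\le\frac12(1+\lambda)^r$.*

**Proof.** Put $\kappa=q_{ij}q_{ji}>1$. For $y=T_ix$ with $x\in K\setminus\{0\}$, (2) gives
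$$\frac{y_j}{y_i}=\frac{x_j+q_{ji}x_i}{2x_i}\ge\frac{1+\kappa}{2q_{ij}}.$$
If also $y\in T_jK$, we multiply by the same inequality with $i$ and $j$ interchanged. This gives $1\ge(1+\kappa)^2/4\kappa$, which is false.

Next, $T_i\beta^k=\beta^k+q_{ik}\beta^i\in(1+\lambda)S$. So $(1+\lambda)S$ contains the $m$ non-overlapping sets $T_iS$, each of volume $2|S|$. □

Applying Lemma 2 to the vertices of a small cube, we obtain

**Corollary 4.** *For $r\ge2$ and $\rho>1$ we have $2^{r-1}\le N(r,\rho)\le\frac12(1+\rho)^r$. Thus $N(r,\rho)=2^{r-1}$ whenever $(1+\rho)^r<2^r+2$.*

## 3. The case $r=3$

Let $Q$ be admissible, of rank 3 and order $m\ge5$. Then $K$ is a cone over a convex $m$-gon. Number its extreme rays cyclically, with indices modulo $m$. Let $[i,j,k]$ be the determinant of $\beta^i,\beta^j,\beta^k$ in $V$, oriented to be positive for $i<j<k<i+m$. We shall use Cramer's identity
$$[j,k,l]\beta^i-[i,k,l]\beta^j+[i,j,l]\beta^k-[i,j,k]\beta^l=0.\tag{3}$$

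For $1\le k\le m$, let $P_k$ be the geometric mean over $i$ of $[i,i+1,i+k]$. Then $P_1=P_m=0$ and the other $P_k$ are positive. Normalize the determinant so that $P_2=1$. For the vectors $(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m,1)$ the corresponding numbers are
$$p_k=\frac{s_{k-1}s_k}{s_1s_2},\qquad\text{where }s_k=\sin\frac{k\pi}m.$$

The determinants $[i,i+1,i+k]$ occur in the 2-frieze patterns of [11]. Extremal properties of regular polygons for $(2\times2)$-determinants were proved by Tabachnikov [14] and Ogranovich [12]. The latter also averages Plücker relations over cyclic shifts, as we do now.

**Lemma 5.** *$P_k\ge p_k$ for $1\le k\le m$.*

**Proof.** Let $2\le k\le m-1$. Write (3) for the indices $0,1,2,k$ and apply the functional $\det(\beta^1,\cdot\,,\beta^{k+1})$. This gives
$$[0,1,k][1,2,k+1]=[1,2,k][0,1,k+1]+[0,1,2][k,k+1,m+1].$$
The geometric mean is superadditive on non-negative sequences. Taking it over all cyclic shifts, we get
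$$P_k^2\ge P_{k-1}P_{k+1}+P_{m+1-k}.$$
For the regular polygon all shifts give the same numbers, so the $p_k$ satisfy this with equality.

Let $\lambda>0$ be the minimum of $P_k/p_k$ over $2\le k\le m-1$. At a minimizing $k$,
$$\lambda^2p_k^2\ge\lambda^2p_{k-1}p_{k+1}+\lambda p_{m+1-k}.$$
Hence $\lambda^2p_{m+1-k}\ge\lambda p_{m+1-k}$, and $\lambda\ge1$. □

**Theorem 6.** *For $m\ge5$ we have $N(3,\rho)\ge m$ if and only if $\rho\ge\rho_m$.*

**Proof.** Put $t=2\cot^2(\pi/m)-2$, so that $\rho_m=1+ts_{\lfloor m/2\rfloor}^2$.

For the 'if'-part, take a regular $m$-gon on a circle of diameter $\sqrt t$. Let three distinct vertices $z_i,z_j,z_k$ form a triangle with angles $\varphi,\psi$ at $z_i,z_k$. By the law of sines, (1) reads $2\cot\varphi\cot\psi-2\le t$. This holds because $\varphi,\psi\in[\pi/m,\pi-\pi/m]$. For repeated indices (1) is trivial. Lemma 2 now gives the $\rho_m$-admissible matrix $q_{ij}=1+ts_{i-j}^2$.

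For the 'only if'-part, let $Q$ be $\rho$-admissible of order $m$ and rank 3, numbered as above. By (3) we may put
$$w=[-1,1,2]\beta^0-[0,1,2]\beta^{-1}=[-1,0,2]\beta^1-[-1,0,1]\beta^2.$$
The functional $q_{10}x_0-x_1$ is non-negative on $K$ and vanishes at $\beta^0$. So the first expression for $w$ gives $q_{10}w_0\le w_1$. In the same way the second gives $q_{01}w_1\le w_0$. Since $q_{01}q_{10}>1$, it follows that $w_0\le0$ and $w_1\le0$. After a shift of indices in the second inequality, these say that
$$q_{0,-1}\ge\frac{[-1,1,2]}{[0,1,2]},\qquad q_{0,1}\ge\frac{[-2,-1,1]}{[-2,-1,0]}.\tag{4}$$

Let $2\le k\le m-2$. Again by (3),
$$[-1,0,1]\beta^k=[0,1,k]\beta^{-1}-[-1,1,k]\beta^0+[-1,0,k]\beta^1.\tag{5}$$
Applying $\det(\cdot\,,\beta^1,\beta^2)$ to (5) gives
$$[-1,0,1][1,2,k]=[0,1,k][-1,1,2]-[-1,1,k][0,1,2].$$
Now take coordinate 0 in (5), insert (4), and use the last identity. The result is
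$$q_{0,k}\ge\frac{[1,2,k]}{[0,1,2]}+\frac{[-2,-1,1]\,[-1,0,k]}{[-2,-1,0]\,[-1,0,1]}.$$
Taking geometric means over all shifts and using Lemma 5, we obtain
$$\rho\ge\Big(\prod_iq_{i,i+k}\Big)^{1/m}\ge P_{k-1}+P_3P_{k+1}\ge p_{k-1}+p_3p_{k+1}=1+ts_k^2.$$
To check the last equality, extend the formula for $p_k$ to all integers $k$. Both sides are then linear combinations of $1$, $\cos(2k\pi/m)$ and $\sin(2k\pi/m)$. Both equal 1 at $k=0$ and $1+2\cos(2\pi/m)$ at $k=\pm1$, so they coincide. The choice $k=\lfloor m/2\rfloor$ gives $\rho\ge\rho_m$. □

For example, $\rho_5=(3+\sqrt5)/2$ and $\rho_6=5$. The latter value is attained by the circulant matrix with first row $(1,2,4,5,4,2)$. By Corollary 4, $N(3,\rho)=4$ for $1<\rho<\rho_5$. Thus $N(3,\rho)$ is known for every $\rho>1$.

## 4. The order of $N(r,\rho)$

From now on $r\ge3$ and $d=r-2$. We need three published inequalities for sets in $\mathbb R^k$.

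* *Santaló's inequality.* Let $X$ and $Y$ be compact and star-shaped about 0, with $x\cdot y\le1$ for all $x\in X$ and $y\in Y$. If one of them has positive volume and centroid 0, then $|X||Y|\le\omega_k^2$. The version for star bodies is due to Lutwak [9]. The form stated here is [8, Theorem 2] applied to the functions $\exp(-\|\cdot\|^2/2)$, with $\|\cdot\|$ the gauges of $X$ and $Y$.
* *Kuperberg's inequality* [7]. A convex body $B=-B$ satisfies $|B||B^\circ|\ge\pi^k/k!$.
* *The Rogers–Shephard inequality* [13]. A convex body $B$ satisfies $|B-B|\le\binom{2k}k|B|\le4^k|B|$.

The next proof pairs regions near the boundary of a body with regions near the boundary of a polar body. Arya, da Fonseca and Mount [1] use this device to count Macbeath regions in convex coverings.

**Theorem 7.** *For all $r\ge3$ and $\rho>1$,*
$$3^{-d}\rho^{d/2}\le N(r,\rho)\le8r^37^r\rho^{d/2}.$$

**Proof.** The lower bound is trivial for $\rho\le9$. For $\rho>9$, take a maximal $\sqrt2$-separated set on the sphere of radius $R=\frac12\sqrt{\rho-1}$ in $\mathbb R^{r-1}$. It satisfies (1). The balls of radius $\sqrt2$ about its points cover the sphere, so their projections to $\mathbb R^d$ cover a ball of radius $R$. The set therefore has at least $(R/\sqrt2)^d\ge(\rho/9)^{d/2}$ points.

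For the upper bound, let $Q$ be $\rho$-admissible. The bound increases with $r$, so we may assume that $Q$ has rank exactly $r$. Let $I$ be the set of indices $i$ such that both row $i$ and column $i$ contain a coefficient larger than $\rho/16$. We shall prove that
$$|I|\le4r^37^r\rho^{d/2}.\tag{6}$$
The remaining indices belong to two $(\rho/16)$-admissible principal submatrices, which are empty if $\rho<16$. Since $16^{-d/2}\le\frac14$, the theorem follows from (6) by induction on $\lfloor\log_{16}\rho\rfloor$.

For a convex body $U\subset V$ containing 0, let $U'$ be the set of linear functionals on $V$ with values in $[0,1]$ on $U$. We have $S'\subseteq(S-S)^\circ$, and $|S-S|\ge2^r|S|$ by the Brunn–Minkowski inequality. Santaló's inequality gives
$$|S||S'|\le2^{-r}\omega_r^2\le\pi^r/r!.\tag{7}$$

Put
$$U_i=\{x\in K:x_i\le1\}=\operatorname{conv}\{0,\beta^1/q_{i1},\dots,\beta^m/q_{im}\}\subseteq S.$$
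In coordinates of which $x_i$ is the first, this is a pyramid with apex 0 and a base $\{1\}\times\Delta$. Then $|U_i|=|\Delta|/r$. Integrating over the first dual coordinate gives $|U_i'|=|(\Delta-\Delta)^\circ|/r$. The inequalities of Kuperberg and of Rogers and Shephard now yield
$$|U_i||U_i'|\ge\frac{(\pi/4)^{r-1}}{r\cdot r!}.\tag{8}$$

Let $X_i=T_iU_i$ and $Y_i=\{h\circ T_i:h\in U_i'\}$, so that $|X_i||Y_i|=4|U_i||U_i'|$. The sets $X_i$ lie in $2S$, and they do not overlap by Lemma 3. Each $f\in Y_i$ satisfies
$$\tfrac12q_{ik}f(\beta^i)\le f(\beta^k)\le2q_{ik}\qquad\text{for all }k,$$
and $Y_i\subseteq2\rho S'$. Almost every $f\in2\rho S'$ is positive on all $\beta^k$. For such an $f$, consider the indices $i$ with $f\in Y_i$. On these indices the rescaled coefficients $q_{ik}f(\beta^i)/f(\beta^k)$ are at most 2. By Lemma 3 there are at most $3^r/2$ such indices.

Next we use that these sets lie near the boundary. Let $W$ be an $r$-dimensional convex body. Consider the points $x\in W$ such that $\ell(x)<\varepsilon\max_W\ell$ for some linear $\ell$ that is non-negative on $W$. They occupy a volume of at most $r(r+1)\varepsilon|W|$. Indeed, we may assume $\delta=(r+1)\varepsilon<1$. The centroid $c$ of $W$ satisfies $\ell(c)\ge\max_W\ell/(r+1)$, so these points avoid $\delta c+(1-\delta)W$.

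We apply this with $\varepsilon=16/\rho$. Let $i\in I$. The function $x_i$ is at most 2 on $X_i$, and its maximum on $2S$ exceeds $\rho/8$. The function $f\mapsto f(\beta^i)$ is at most 2 on $Y_i$. Its maximum on $2\rho S'$ exceeds $\rho/8$, because this body contains the functionals $2x_k$. With $\gamma=16r(r+1)/\rho$ we conclude that
$$\sum_{i\in I}|X_i|\le\gamma\,2^r|S|,\qquad\sum_{i\in I}|Y_i|\le\tfrac12\,3^r\gamma\,(2\rho)^r|S'|.$$
By (7), (8) and the Cauchy–Schwarz inequality,
$$|I|^2\le8\pi r^3(r+1)^248^r\rho^d\le16r^649^r\rho^d.$$
This is (6). □

## 5. Large $\rho$ and the case $r=4$

Let $\mu_d$ be the infimum of $|B||B^\circ|$ over the convex bodies $B\subset\mathbb R^d$ with 0 in their interior. It is positive, $\mu_1=4$, and Mahler [10] proved that $\mu_2=27/4$. We fix $r\ge3$, write $p=r-1$, and bound $\limsup N(r,\rho)\rho^{-d/2}$ in terms of $\mu_d$.

Take a sequence of largest $\rho$-admissible matrices of rank at most $r$, with $\rho\to\infty$, along which this upper limit is attained. By Theorem 7 their rank is eventually $r$. By John's theorem we can identify $V$ with $\mathbb R^r$ so that $\operatorname{conv}\{\pm\beta^j\}$ lies between the balls of radii 1 and $\sqrt r$ about 0. Then
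$$q_{ij}=\rho\,u_i\cdot v_j\qquad\text{with }|u_i|\le1,\ |v_j|\le\sqrt r.$$

Let $\theta_\rho$ be the measure with mass $\rho^{-d/2}$ at each pair $(v_i,u_i)$. After passing to a subsequence, $\theta_\rho$ converges weakly to a measure $\theta\ne0$, whose total mass is the upper limit in question. Each point of its support $\Gamma$ is a limit of pairs $(v_i,u_i)$. Therefore
$$u\cdot v=0\quad\text{and}\quad0\le u\cdot v'\le1\qquad\text{for }(v,u),(v',u')\in\Gamma.\tag{9}$$
For a Borel set $E\subseteq\Gamma$, apply Theorem 7 to the principal submatrix formed by the pairs in a small open neighbourhood of $E$. In the limit this gives
$$\theta(E)\le8r^37^r\big(\sup\{u\cdot v':(v,u),(v',u')\in E\}\big)^{d/2}.\tag{10}$$

Let $K_\infty$ be the closed convex cone generated by the vectors $v$ occurring in $\Gamma$. Let $L_\infty\supseteq K_\infty$ be the set of all $x$ with $u\cdot x\ge0$ for every $u$ occurring in $\Gamma$. Call $(v,u)\in\Gamma$ *regular* if $u,v\ne0$ and
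$$L_\infty\cap u^\perp=\mathbb R_+v,\qquad K_\infty^*\cap v^\perp=\mathbb R_+u.$$

**Lemma 8.** *With respect to $\theta$, almost every pair is regular.*

**Proof.** By (10), $u$ and $v$ are non-zero almost everywhere. Let $W$ be $K_\infty$ or $L_\infty$. For $z\in\mathbb R^r$ let $v(z)$ be the nearest point of $W$, and put $u(z)=v(z)-z$. Both maps are 1-Lipschitz. The functions $|v(z)|^2$ and $|u(z)|^2$ have the orthogonal gradients $2v(z)$ and $-2u(z)$. Hence
$$\mathcal N=\{z:|v(z)|=|u(z)|=1\}$$
is a compact $C^1$ manifold of dimension $d$. By Moreau's decomposition, $z\mapsto(v(z),u(z))$ is a bijection from $\mathcal N$ to the orthonormal pairs in $W\times W^*$.

Let $\bar\theta$ be the image of $\theta$ on $\mathcal N$ under $(v,u)\mapsto v/|v|-u/|u|$. Put
$$D(z,z')=u(z)\cdot v(z')+u(z')\cdot v(z)=-\big(u(z)-u(z')\big)\cdot\big(v(z)-v(z')\big).$$
By (10), $\bar\theta(E)\le c\,(\sup_{E\times E}D)^{d/2}$ for a constant $c$. Since $0\le D(z,z')\le|z-z'|^2$, the measure $\bar\theta$ is absolutely continuous on $\mathcal N$. By the theorems of Lebesgue and Rademacher, $\bar\theta$-almost every $z$ is a point of positive density at which $u$ and $v$ are differentiable along $\mathcal N$.

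Fix such a point, with pair $(v,u)$. In a chart centred there,
$$D(\xi,\xi')=H(\xi-\xi')+o(\delta^2)\qquad\text{for }|\xi|,|\xi'|\le\delta,$$
where $H$ is a positive semidefinite quadratic form. Suppose that $H(\xi_0)=0$ for some $\xi_0\ne0$. For $0<\eta<1$, cover the ball of radius $\delta$ by $O(\eta^{1-d})$ tubes of radius $\eta\delta$ parallel to $\xi_0$. For small $\delta$, each tube meets the ball in a set of measure $O(\eta^d\delta^d)$. The density is then $O(\eta)$ for every $\eta$, a contradiction. So $H$ is definite.

If $W\cap u^\perp$ contained a vector outside $\mathbb Rv$, we could rotate $v$ towards it while keeping $u$ fixed. This would give a curve in $\mathcal N$ with non-zero velocity along which $D=0$, contradicting definiteness. Thus $W\cap u^\perp\subseteq\mathbb Rv$, and likewise $W^*\cap v^\perp\subseteq\mathbb Ru$.

Finally, $-v\in W$ would imply $W^*\subseteq\mathbb Ru$. Then $u^\perp\subseteq W$, so $u^\perp\subseteq\mathbb Rv$, which is impossible for $r\ge3$. Likewise $-u\notin W^*$. □

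The existence of a regular pair shows that $K_\infty$ and $K_\infty^*$ contain no line. So both have interior points.

Fix a compact set $\Gamma_0$ of regular pairs with $\theta(\Gamma_0)>0$. Choose interior points $e$ of $K_\infty$ and $g$ of $K_\infty^*$ with $g\cdot e=1$. The $p$-dimensional spaces $g^\perp$ and $e^\perp$ are dual to each other under the inner product. Write each pair in or near $\Gamma_0$ as
$$v=s(e+x),\qquad u=t(g-y),\qquad\text{with }s,t>0,\ x\in g^\perp,\ y\in e^\perp.$$
Define four compact star-shaped sets as unions of segments over $\Gamma_0$:
$$\mathcal X_0=\bigcup[0,x],\quad\mathcal Y_0=\bigcup[0,y],\quad\mathcal X_1=\bigcup[0,s^2x],\quad\mathcal Y_1=\bigcup[0,-4t^2y].$$
By (9) we have $0\le ts'(1-y\cdot x')\le1$ for any two pairs in $\Gamma_0$. Since $-4\,y\cdot x'\le(1-y\cdot x')^2$, it follows that
$$\xi\cdot\zeta\le1\qquad\text{for }\xi\in\mathcal X_\lambda,\ \zeta\in\mathcal Y_\lambda,\ \lambda=0,1.\tag{11}$$

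**Lemma 9.** *For $\lambda=0,1$,*
$$\int_{\Gamma_0}(2st)^{\lambda p-d/2}\,d\theta\le\frac p{\sqrt{2^d\mu_d}}\sqrt{|\mathcal X_\lambda||\mathcal Y_\lambda|}.$$

**Proof.** For a matrix in our sequence and an index $i$, define
$$F_i=\{w\in u_i^\perp:u_k\cdot w\ge0\text{ for all }k\},\qquad G_i=\{h\in v_i^\perp:h\cdot v_k\ge0\text{ for all }k\},$$
$$B_i=\{x\in g^\perp:e+x\in F_i\},\qquad E_i=\{y\in e^\perp:g-y\in G_i\}.$$
By admissibility, $F_i$ contains the vectors $q_{ik}v_i-v_k$, which span $u_i^\perp$.

Suppose that $\rho\to\infty$ and $(v_i,u_i)\to(v,u)\in\Gamma_0$. Then unit vectors of $F_i$ can accumulate only in $L_\infty\cap u^\perp=\mathbb R_+v$, and unit vectors of $G_i$ only in $\mathbb R_+u$. By compactness, for each $\eta>0$ there is an open neighbourhood $O$ of $\Gamma_0$ such that the following holds for large $\rho$. Whenever $(v_i,u_i)\in O$, the cone $F_i$ is generated by $e+B_i$, and $B_i$ and $E_i$ lie within distance $\eta$ of $x_i$ and $y_i$ respectively. We consider only these indices.

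Since $q_{ii}=1$, we have $y_i\cdot x_i=\gamma$, where $\gamma=1-\varepsilon$ and $\varepsilon=1/(\rho s_it_i)$. For small $O$ and large $\rho$ we have $0<\gamma<1$.

Suppose that $y\in e^\perp$ satisfies $y\cdot x_i=1$ and $y\cdot x\ge1$ on $B_i$. Then $h=g-y$ vanishes at $v_i$ and is non-positive on $F_i$. Evaluating it at $q_{ik}v_i-v_k$ gives $h\cdot v_k\ge0$. Thus $y\in E_i$.

Write $B_i=x_i/\gamma+B$, where $B$ is a convex body in the $d$-dimensional space $g^\perp\cap y_i^\perp$. We have just shown that
$$E_i\supseteq y_i/\gamma-(\varepsilon/\gamma)B^\circ,$$
with the polar taken in $e^\perp\cap x_i^\perp$. In particular $B^\circ$ is bounded, so 0 is interior to $B$. The pyramids over $B_i$ and $E_i$ with apex 0 therefore satisfy
$$|\operatorname{conv}(0,B_i)|\,|\operatorname{conv}(0,E_i)|\ge\frac{\varepsilon^d|B||B^\circ|}{p^2\gamma^{p}}\ge\frac{\mu_d}{p^2}\,(\rho s_it_i)^{-d}.$$

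On the cone over $B_i$ we have $y_i\cdot x\ge y_j\cdot x$, and $y_i\ne y_j$ for $i\ne j$. So these cones do not overlap. The same holds for the cones over the $E_i$.

Multiply the two pyramids by $s_i^{2\lambda}$ and $(-4t_i^2)^\lambda$ respectively. Each family is still non-overlapping, and the product of the two volumes gains the factor $(2s_it_i)^{2\lambda p}$. The families lie in neighbourhoods $\tilde{\mathcal X}$ of $\mathcal X_\lambda$ and $\tilde{\mathcal Y}$ of $\mathcal Y_\lambda$, which are independent of $\rho$ and shrink to these compact sets as $\eta$ and $O$ shrink. By the Cauchy–Schwarz inequality,
$$\frac{\sqrt{2^d\mu_d}}p\int_O(2st)^{\lambda p-d/2}\,d\theta_\rho\le\sqrt{|\tilde{\mathcal X}||\tilde{\mathcal Y}|}.$$
Let $\rho\to\infty$, and then shrink $\eta$ and $O$. □

We now choose $e$ and $g$ so that Santaló's inequality applies to both pairs of sets at once. A related bound, for the centro-projective area of a convex body, is due to Vernicos and Yang [15].

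**Lemma 10.** *The vectors $e$ and $g$ can be chosen so that $|\mathcal X_\lambda||\mathcal Y_\lambda|\le\omega_p^2$ for both $\lambda=0$ and $\lambda=1$.*

**Proof.** Let $\Sigma\subseteq\partial K_\infty$ be the union of the segments $[0,v]$ over $\Gamma_0$. Let $\sigma$ be surface measure and $\nu(v)$ the inner unit normal. The map
$$\Phi(v)=(g\cdot v)\big(v-(g\cdot v)e\big)$$
sends $\Sigma$ onto $\mathcal X_1$. Since $|\mathcal X_1|>0$ by Lemma 9, we have $\sigma(\Sigma)>0$.

The projection $v\mapsto v-(g\cdot v)e$ is a bi-Lipschitz map of $\partial K_\infty$ onto $g^\perp$, with Jacobian proportional to $\nu(v)\cdot e$. The subsequent multiplication by the homogeneous factor $g\cdot v$ is injective and has Jacobian $2(g\cdot v)^p$. Hence the centroid of $\mathcal X_1$ is a multiple of $w-(g\cdot w)e$, where
$$w=w(e,g)=\int_\Sigma(g\cdot v)^{p+1}\,(\nu(v)\cdot e)\,v\;d\sigma(v).$$

This formula is defined and continuous for all non-zero $e\in K_\infty$ and $g\in K_\infty^*$, and it is homogeneous in each. By regularity, $\nu(v)\cdot e$ vanishes on at most one ray of $\Sigma$. So does $h\cdot v$, for every non-zero $h\in K_\infty^*$. Consequently $h\cdot w>0$ for all such $h$, that is, $w$ is interior to $K_\infty$.

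Let $\Omega$ be a compact convex base of $K_\infty$. The rays of all the vectors $w(e,g)$ meet $\Omega$ in a compact subset of its relative interior. Let $\Omega_0$ be the convex hull of this subset. For $e\in\Omega_0$, let $g(e)$ be the centroid of $\{h\in K_\infty^*:h\cdot e=1\}$, which depends continuously on $e$. By Brouwer's theorem there is an $e\in\Omega_0$ such that $w(e,g(e))$ is a multiple of $e$.

Take this $e$ and $g=g(e)$. Then $\mathcal X_1$ has centroid 0, so (11) and Santaló's inequality settle $\lambda=1$. The convex body $\{y\in e^\perp:g-y\in K_\infty^*\}$ also has centroid 0. It contains $\mathcal Y_0$ and lies in $\mathcal X_0^\circ$, which settles $\lambda=0$. □

**Theorem 11.** *For every fixed $r\ge3$,*
$$\limsup_{\rho\to\infty}\frac{N(r,\rho)}{\rho^{(r-2)/2}}\le\frac{(r-1)\,\omega_{r-1}}{\sqrt{2^{r-2}\mu_{r-2}}}.$$

**Proof.** With $\tau=d/(2p)$, the inequality of arithmetic and geometric means gives
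$$1\le(1-\tau)(2st)^{-d/2}+\tau(2st)^{p-d/2}.$$
Integrating and using Lemmas 9 and 10, we find $\theta(\Gamma_0)\le p\,\omega_p/\sqrt{2^d\mu_d}$. By Lemma 8, $\theta(\Gamma_0)$ can be taken arbitrarily close to the total mass of $\theta$. □

For $r=3$ the bound is $\pi/\sqrt2$, which is the true limit by Theorem 6. It is also the true limit for $r=4$.

**Theorem 12.** *$N(4,\rho)/\rho\to4\pi/\sqrt{27}$ as $\rho\to\infty$.*

**Proof.** The upper bound is Theorem 11 with $\mu_2=27/4$.

For the lower bound, consider the vertices of the tiling of the plane by regular hexagons of side 1. They have density $4/\sqrt{27}$. Let $\xi$ and $\zeta$ lead from one vertex to two others, and let $\varphi$ be the angle between them. Then
$$-2\cos\varphi\le|\xi||\zeta|,$$
which is (1). Indeed, $|\xi||\zeta|<2$ occurs in only two cases. Either the product is 1 and $\varphi\le120^\circ$, or the product is $\sqrt3$ and $\varphi\le150^\circ$.

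Fix $\eta>0$ and enlarge the tiling by the factor $1+\eta$. The inequality then holds with a margin of at least $2\eta$. It therefore survives when the vertices are lifted to the graph of a function with sufficiently small Lipschitz constant. Such a lifting does not decrease lengths, and it changes each cosine by at most $\eta$.

Choose finitely many disjoint closed caps on the unit sphere of $\mathbb R^3$, each of which is such a graph over a disc. By Vitali's covering theorem we can arrange that these discs have total area at least $4\pi(1-\eta)$. Dilate the sphere to radius $R=\frac12\sqrt{\rho-1}$, and lift to each cap the vertices of the enlarged tiling that lie in its disc.

For large $R$, all distances are at least 1, and distances between different caps are at least 2. So (1) holds for all triples. Lemma 2 gives a $\rho$-admissible matrix of rank at most 4 and of order at least
$$(1-o(1))\,\frac{4\pi R^2(1-\eta)}{(1+\eta)^2}\cdot\frac4{\sqrt{27}}.$$
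Since $4R^2=\rho-1$ and $\eta$ is arbitrary, the theorem follows. □

These results have a geometric consequence. If a finite subset of hyperbolic $(r-1)$-space determines no obtuse angle, then the matrix $(\cosh\operatorname{dist}(i,j))$ has rank at most $r$, and it is admissible by the law of cosines. The matrices of Lemma 2 are of this form: take the points $(\sqrt{1+2R^2},\sqrt2z_i)$ of the hyperboloid model. So Corollary 4 and Theorems 6, 7, 11 and 12 also hold for the largest size of such a set of diameter at most $\operatorname{arcosh}\rho$.

## 6. The vectors $\alpha^j$

Derks also introduced the cone $M(A)=\{b:b\le b_i\beta^i\text{ for all }i\}$ and its extreme directions $\alpha^j$, given by $\alpha^j_i=1/q_{ji}$. He showed that $C(A)=M(A)$ if and only if each $\alpha^j$ is a multiple of a column of $A$ [4, Section 6]. In contrast with the $\beta^j$, these vectors cannot be pressed into few dimensions by increasing $\rho$.

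We use the theorem of [3] in the following form. A finite subset of $\mathbb R^k$ has at most $2^k$ points if any two of its points lie on distinct parallel supporting hyperplanes.

**Theorem 13.** *Let $A$ be positive, without proportional rows. If $\alpha^1,\dots,\alpha^m$ span $r$ dimensions, then $m\le2^{r-1}$. In particular, $C(A)=M(A)$ implies $m\le2^{\operatorname{rank}A-1}$. For each $r\ge3$ there is such a matrix with $C(A)=M(A)$, rank at most $r$ and $2^{r-2}+1$ rows.*

**Proof.** Put $z_{ij}=\alpha^j_i$. Then $z_{ik}\ge z_{ij}z_{jk}$, and $z_{ij}z_{ji}<1$ for $i\ne j$. Rescale so that $z_{1j}=1$ for all $j$. Then all $z_{ik}\le1$, and the $\alpha^k$ lie in an affine space of dimension $r-1$. Moreover,
$$z_{ik}-z_{jk}\le z_{ik}(1-z_{ji})\le1-z_{ji}.$$
So on these points $x_i-x_j$ is largest at $\alpha^i$ and, by symmetry, smallest at $\alpha^j$. The two values differ, and [3] gives $m\le2^{r-1}$.

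Gerencsér and Harangi [5] constructed $2^{r-2}+1$ points $w_i\in\mathbb R^{r-1}$ that determine only acute angles. Put $a_{ij}=1-\varepsilon\,w_i\cdot(w_i-w_j)$. This matrix has rank at most $r$, and
$$a_{ik}-a_{ij}a_{jk}=\varepsilon\,(w_i-w_j)\cdot(w_k-w_j)+O(\varepsilon^2).$$
For small $\varepsilon>0$ the left side is positive when $j\ne i,k$, and it is zero otherwise. Hence $q_{ji}=1/a_{ij}$, and $q_{ij}q_{ji}>1$ for $i\ne j$. So no two rows are proportional, and $\alpha^j$ is column $j$ of $A$. □

## 7. Summary

We considered positive matrices with coefficients in $[1,\rho]$, no proportional rows and any number of columns. If the simplex directions of $C(A)$ span at most $r\ge3$ dimensions, the largest possible number of constraints is $\rho^{(r-2)/2}$ up to a factor $2^{O(r)}$. It equals $2^{r-1}$ when $\rho>1$ and $(1+\rho)^r<2^r+2$.

For $r=3$ the exact maximum is attained by regular polygons. For $r=4$ the maximum is asymptotic to $4\pi\rho/\sqrt{27}$, and hexagonal tilings carried to a sphere achieve this.

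We do not know whether the bound of Theorem 11 is sharp for any $r\ge5$. The least rank of $Q$ for a fixed number $n\ge3$ of columns also remains open.
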